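# Joint Schur Decomposition Is Stable, but Only Logarithmically

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral learning methods triangularize observable matrices that commute when the model is exact. Existing error bounds assume a nearby commuting family and depend on its condition number or eigengap. We ask what follows from small commutators alone. For two $d\times d$ contractions whose commutator has norm $\epsilon$, we determine how accurate a common eigenvector must exist. The worst residual over all dimensions is of order $1/\sqrt{\log(1/\epsilon)}$, and in dimension $d$ the best Hölder exponent is of order $1/\sqrt d$. Both orders are sharp. The previous bound, $\epsilon^{1/d}$, dates from 1971. Our lower bound gives pairs with commutator at most $e^{-\sqrt d}$ that lie at distance $\Omega(d^{-1/4})$ from every jointly triangularizable pair. We also prove that any fixed number of almost commuting contractions have a complete approximate joint Schur form. Its normalized Frobenius residual tends to zero with $\epsilon$, uniformly in the dimension, and it can be computed with polynomially many matrix operations.

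## 1 INTRODUCTION

Commuting matrices can be made upper triangular by a single unitary matrix. This fact underlies methods for solving polynomial systems (Corless et al., 1997) and for learning latent variable models. In the latter, the parameters are the joint eigenvalues of observable matrices that commute if the model is exact (Chang, 1996; Mossel and Roch, 2006). Colombo and Vlassis (2015) proposed to extract these eigenvalues by Schur decomposition, with the aim of making spectral learning stable under misspecification.

Their analysis assumes that the observed matrices are close to a jointly diagonalizable family. It gives a first-order bound in terms of that distance, a condition number and an eigengap. Later work treats joint triangularization directly (Colombo and Vlassis, 2016), removes the gap for symmetric matrices (He and Kressner, 2024), and gives first-order bounds for randomized nonsymmetric methods (He et al., 2024). All of these results start from a nearby commuting family. Under misspecification the existence of such a family is itself in doubt. What one can measure is the size of the commutators.

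We therefore ask whether almost commuting matrices are almost jointly triangular. For Hermitian pairs the answer is yes, at dimension-free polynomial rates, both in the spectral norm (Kachkovskiy and Safarov, 2016) and in the normalized Frobenius norm (Glebsky, 2010; Bansil and Kachkovskiy, 2026). If only one matrix is Hermitian, a commuting pair exists within distance $O(\sqrt{d\epsilon})$ (Pearcy and Shields, 1979).

Much less is known for general matrices, the setting of Rosenthal (1969) and of spectral learning. The counterexamples of Voiculescu (1983) and Choi (1988) have commutators of order $1/d$, so they leave open a bound of the form $\mathrm{poly}(d)\,\epsilon^{\alpha}$. Even for the first Schur vector, the best general estimate we know is the $\epsilon^{1/d}$ of Bernstein (1971).

In this article we determine the sharp rates for the first Schur vector (Theorem 1). The lower bound excludes every estimate $C(d)\,\epsilon^\alpha$ with a fixed exponent $\alpha>0$, both for joint triangularization and for the distance to commuting pairs. We then prove that the complete joint Schur form is nevertheless stable uniformly in the dimension, and we give an algorithm that finds it (Theorem 2).

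## 2 JOINT SCHUR DECOMPOSITION FROM COMMUTATORS

Matrices are complex and $[A,B]=AB-BA$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|A\|_{hs}=d^{-1/2}\|A\|_F$ for the normalized Frobenius norm. A contraction satisfies $\|A\|\le1$. The strictly lower triangular part of $A$ is $\mathrm{low}(A)$. The letters $c,C$ denote positive universal constants.

**The first Schur vector.** A joint Schur decomposition begins with a common eigenvector. Define

$$\beta(A,B)=\min_{\|u\|=1,\ \lambda,\mu\in\mathbf C}\ \max\{\|(A-\lambda)u\|,\ \|(B-\mu)u\|\}. \tag{1}$$

Let $\beta(d,\epsilon)$ be the supremum of $\beta(A,B)$ over all contractions of size at most $d$ with $\|[A,B]\|\le\epsilon$.

**Theorem 1.** *There is a universal $d_0$ such that, for all $d\ge d_0$ and $0<\epsilon\le1/e$,*

$$\frac{c\,\epsilon^{C/\sqrt d}}{\sqrt{\log(1/\epsilon)}}\ \le\ \beta(d,\epsilon)\ \le\ \min\left\{\sqrt{\frac{6}{\log(1/\epsilon)}},\ \ 12\,\epsilon^{1/(136\sqrt d)}\right\}. \tag{2}$$

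The proof is in Appendix A. It follows that $\sup_d\beta(d,\epsilon)$ has exact order $1/\sqrt{\log(1/\epsilon)}$, and that the best Hölder exponent in dimension $d$ has exact order $1/\sqrt d$. For comparison, Bernstein's bound has exponent $1/d$ and stays bounded away from zero once $d\ge\log(1/\epsilon)$.

The lower bound comes from the following family.

**Proposition 1.** *There are universal constants $N_0$ and $\ell$ such that, for every integer $N\ge N_0$ and every real $\kappa\ge1$, there are entrywise nonnegative contractions $A,B$ of size $4N^2$ with*

$$\mathrm{rank}\,[A,B]\le2,\qquad \|[A,B]\|\le e^{-24\kappa N},\qquad \beta(A,B)\ge \frac{c\,e^{-2\ell\kappa}}{\sqrt N}. \tag{3}$$

The rank cannot be lowered, since pairs with a commutator of rank one are jointly triangularizable (Laffey, 1978).

The matrices are weighted shifts on a discrete torus, with weights derived from a potential. Approximate eigenvectors of such matrices are wave packets, as in the one-dimensional theory of Trefethen and Chapman (2004). They sit at local maxima of the potential minus a linear function. A function on a torus always has a maximum. However, where the weights are exponentially small, the potential can jump at an exponentially small cost in the commutator. We use such jumps to build an endless staircase, which has no local maximum whichever linear function is subtracted.

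**The complete Schur form.** Theorem 1 cannot usefully be iterated by deflation, because one step can raise the commutator from $\epsilon$ to $1/\sqrt{\log(1/\epsilon)}$. The next result constructs all Schur vectors at once.

**Theorem 2.** *Let $A_1,\dots,A_m$ be $d\times d$ contractions with $\|[A_i,A_j]\|_{hs}\le\epsilon$ for all $i,j$. Let $0<\delta\le1/2$ and suppose that*

$$\log\log(1/\epsilon)\ \ge\ C\,m^2\delta^{-2}\log(1/\delta). \tag{4}$$

*Then Algorithm 1 returns a unitary matrix $U$ such that*

$$\|\mathrm{low}(U^*A_iU)\|_{hs}\le\delta,\qquad i=1,\dots,m. \tag{5}$$

*In exact arithmetic, its expected number of matrix products, inverses, exponentials and Hermitian eigendecompositions is polynomial in $d$ and $\log(1/\epsilon)$.*

The proof is in Appendix B. Condition (4) contains no dimension, eigengap or condition number.

The closest result we know is the simultaneous upper triangular form for exactly commuting operators in a finite von Neumann algebra (Charlesworth et al., 2020), which rests on Haagerup and Schultz (2009). It concerns the limit $\epsilon\to0$ and supplies neither a rate nor an algorithm. From Haagerup and Schultz we take the idea of reading invariant subspaces from the singular vectors of long products. Norm reduction by similarities goes back to Eberlein (1962) and Kempf and Ness (1979).

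**Description of the algorithm.** The algorithm keeps an invertible matrix $g$. Given $g$, put

$$B_i=gA_ig^{-1},\qquad Z_{2i-1}=B_i,\qquad Z_{2i}=-\mathrm iB_i,$$

and define, for Hermitian $H$,

$$F(H)=\sum_{i=1}^m\|e^HB_ie^{-H}\|_{hs}^2,\qquad \Phi_k(H,t)=\tfrac12\log\big(e^{tZ_k^*}e^{2H}e^{tZ_k}\big). \tag{6}$$

The parameters are $n=2m$, $\eta=c\delta^2$ with $c\le1$ sufficiently small, and $\theta=\eta/8$. There are two subroutines.

* To *test* $H$, check whether $F(H)<F(0)-\eta/2$. If so, replace $g$ by $e^Hg$ and $R$ by $R\theta^{-4m}$, and restart from step 2.
* To *round* $K$ with spacing $Q$, draw $\xi$ uniformly from $[0,1)$ and form the staircase function
$$f(x)=\int_0^x\mathbf 1\big[(\xi+\theta y/Q)\bmod1<\theta\big]\,dy. \tag{7}$$
Let $\nu$ be the fraction of eigenvalues of $K$ that do not lie on a flat step of $f$. Redraw until $F(f(K))+\nu\le F(0)+\eta/2$, and return $f(K)$.

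---

**Algorithm 1** Joint Schur form of almost commuting matrices

**Input:** contractions $A_1,\dots,A_m$ and accuracy $\delta$

**Output:** a unitary matrix $U$

1. Set $g=1$ and $R=1$.
2. Compute $B_i$ and $Z_k$. Set $H_0=0$ and $T_k=R\,\theta^{-2(n-k)-1}$ for $k=1,\dots,n$.
3. For $k=1,\dots,n$:
   * Test $\frac12\Phi_k(0,t)$ and $\frac12\Phi_k(H_{k-1},t)$ for all $t$ in a grid of $[0,T_k]$ with mesh $\eta/(6m\sqrt{md})$.
   * Set $K_k=\Phi_k(H_{k-1},T_k)$.
   * If $k<n$, round $K_k$ with spacing $8T_{k+1}$, call the result $H_k$, and test $H_k$.
4. Compute a singular value decomposition $e^{K_n}g=V\Sigma U^*$, with the singular values in increasing order, and return $U$.

---

When no test lowers the norm, $\Phi_k(H,t)$ is close to $H+t\,\mathrm{Re}\,Z_k$. The loop then writes the real and imaginary parts of all the $B_i$ into the spectrum of one Hermitian matrix, like successive digits of a number. Rounding clears room for the next digit.

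## 3 CONSEQUENCES

If $A',B'$ are jointly triangularizable, they have a common eigenvector. Inserting it in (1) gives

$$\max\{\|A-A'\|,\|B-B'\|\}\ge\beta(A,B). \tag{8}$$

**Corollary 1.** *Let $d=4N^2$ with $N\ge N_0$.*

*(a) There are $d\times d$ contractions with $\|[A,B]\|\le e^{-\sqrt d}$ whose distance from every jointly triangularizable pair, and hence from every commuting pair, is at least $cd^{-1/4}$ in the spectral norm and at least $cd^{-3/4}$ in $\|\cdot\|_{hs}$.*

*(b) If every pair of $d\times d$ contractions is within $C(d)\|[A,B]\|^\alpha$ of a jointly triangularizable pair, then $\alpha\le C/\sqrt d$.*

*Proof.* Combine (3) and (8). For (a), take $\kappa=1$ and use $\|\cdot\|_{hs}\ge d^{-1/2}\|\cdot\|$. For (b), let $\kappa\to\infty$ to obtain $24N\alpha\le2\ell$. □

By (a), no version of Theorem 2 can guarantee a residual below $c\,(\log(1/\epsilon))^{-3/2}$, even for $m=2$. The polynomial rates known for Hermitian matrices therefore fail in general.

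We now return to mixtures. For a distribution $\hat P$ of three variables, let $[\hat P^Y_i]_{jk}=\hat P_{jik}$ and $\hat P_{xz}=\sum_i\hat P^Y_i$. The observable matrices are $\hat M_i=\hat P^Y_i\hat P_{xz}^{-1}$, and they sum to the identity. If the middle variable takes three values and the $\hat M_i$ commute exactly, then $\hat P$ is a limit of complex tensors of rank $d$. This is because commuting pairs are limits of jointly diagonalizable pairs (Motzkin and Taussky, 1955). The criterion is exponentially fragile.

**Corollary 2.** *For $d$ as above there is a distribution $\hat P$ on $\{1,\dots,d\}\times\{1,2,3\}\times\{1,\dots,d\}$ with the following properties. The matrix $\hat P_{xz}$ has condition number 2, and $\|[\hat M_i,\hat M_j]\|\le e^{-\sqrt d}$ for all $i,j$. Yet $\hat P$ is at $\ell_1$ distance at least $cd^{-9/4}$ from every complex tensor of rank at most $d$, and in particular from every mixture of $d$ product distributions.*

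*Proof.* Take $A,B$ from Proposition 1 with $\kappa=1$, and set

$$\hat P_{xz}=\frac1{2d}\Big(1+\frac{\mathbf 1_d\mathbf 1_d^T}{d}\Big),\quad \hat M_1=\frac13+\frac A{12d},\quad \hat M_2=\frac13+\frac B{12d},\quad \hat M_3=\frac13-\frac{A+B}{12d}.$$

The entries of $\hat P_{xz}$ are at least $1/(2d^2)$ and sum to one. Its eigenvalues are $1/(2d)$ and $1/d$. Hence the slices $\hat P_i^Y=\hat M_i\hat P_{xz}$ are nonnegative and define a distribution with the stated commutators.

Let $P$ have rank at most $d$ and lie at $\ell_1$ distance $\Delta\le1/(4d)$ from $\hat P$. Then $\|P_{xz}^{-1}\|\le4d$. The two outer factor matrices of $P$ are therefore invertible, so its observable matrices $M_i$ are jointly diagonalizable. Moreover,

$$M_i-\hat M_i=\big(P_i^Y-\hat P_i^Y-\hat M_i(P_{xz}-\hat P_{xz})\big)P_{xz}^{-1}$$

has norm at most $8d\Delta$. By (8), $8d\Delta\ge\beta(A,B)/(12d)$, which gives the claim. □

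This does not conflict with Colombo and Vlassis (2015), who assume that a nearby model exists. It shows that small commutators cannot certify their assumption at any polynomial precision.

Theorem 2 does apply in their noise model. If $\hat M_i=M_i+\Delta M_i$, where the $M_i$ commute and both families are scaled to be contractions, one can take $\epsilon=4\max_i\|\Delta M_i\|_{hs}$. The conclusion concerns the triangularization residual. It does not bound the error of individual eigenvalues.

## 4 CONCLUSIONS

Small commutators force an approximate joint Schur form in every dimension, but the rate is at best a power of a logarithm. For the first Schur vector we have found the exact order of the dimension-free rate and of the Hölder exponent. For the complete form a gap remains. With $m\ge2$ fixed, the optimal residual lies between $c(\log(1/\epsilon))^{-3/2}$ and $(\log\log(1/\epsilon))^{-1/2+o(1)}$, and we do not know which end is closer to the truth. Because of (4), Algorithm 1 is a theoretical guarantee rather than a practical method.

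## Appendix A - Proof of Theorem 1

Write $L=\log(1/\epsilon)\ge1$. For contractions $A,B$ and $z\in\mathbf C$, integrating the derivative along the segment from $0$ to $z$ gives

$$\|e^{zB}Ae^{-zB}-A\|\le e^{2|z|}\,\|[A,B]\|. \tag{9}$$

The same inequality holds with $\|\cdot\|_{hs}$ on both sides.

**The dimension-free upper bound.** Let $Av=\lambda v$ with $\|v\|=1$, and let $u_z=e^{zB}v/\|e^{zB}v\|$. This is an eigenvector of $e^{zB}Ae^{-zB}$. For $|z|\le L/3$, inequality (9) gives

$$\|(A-\lambda)u_z\|\le e^{-L/3}\le\sqrt{6/L}.$$

The function $\phi(z)=\log\|e^{zB}v\|^2$ satisfies $\phi(0)=0$, $\phi(z)\le2|z|$, and

$$\partial_z\partial_{\bar z}\phi=\|Bu_z\|^2-|u_z^*Bu_z|^2=\|(B-u_z^*Bu_z)u_z\|^2 .$$

Let $b$ be the minimum of this quantity on $|z|\le L/3$. Then $\phi-b|z|^2$ is subharmonic on that disc. The maximum principle gives $0\le2L/3-b(L/3)^2$, so $b\le6/L$. The vector $u_z$ at a minimizing point proves the bound.

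**The Hölder upper bound.** Let $\delta=\epsilon^{1/\sqrt d}$. Since $\beta\le1$, we may assume $\delta\le1/12$.

Cartan's lemma states that, for a monic polynomial $p$ of degree $d$, the set $\{|p|\le\delta^d\}$ is covered by finitely many discs whose radii sum to at most $2e\delta$ (Levin, 1996, Lecture 11). Apply it to $\det(z-A)$. Enlarge the discs slightly, and repeatedly replace two intersecting discs by the smallest disc containing both. Discard the discs that contain no eigenvalue.

We obtain disjoint closed discs, with radii summing to at most $6\delta$, whose interiors contain the spectrum of $A$. On the union $\Gamma$ of their boundaries, $|\det(z-A)|\ge\delta^d$ and $\|z-A\|\le3$.

*Case 1: $\sigma_{\min}(A-z)\le\epsilon^{1/4}$ for some $z\in\Gamma$.* Let $r$ be the number of singular values of $A-z$ that are at most $\epsilon^{1/8}$. The determinant bound gives $\epsilon^{r/8}\ge(\delta/3)^d\ge\delta^{2d}$, so $r\le16\sqrt d$. Put

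$$q=\epsilon^{1/(8(r+1))}\le\epsilon^{1/(136\sqrt d)}.$$

The interval $(\epsilon^{1/4},\epsilon^{1/8}]$ splits into $r+1$ intervals of the form $(qs,s]$. Choose one that contains no singular value. Let $P\neq0$ be the orthogonal projection onto the right singular vectors with singular value at most $qs$. Let $u$ be a unit eigenvector of $PBP$ in the range of $P$, with eigenvalue $\mu$. Then $\|(A-z)u\|\le qs$, and

$$s\,\|(B-\mu)u\|=s\,\|(1-P)Bu\|\le\|(A-z)Bu\|\le qs+\epsilon\le2qs .$$

Hence $\beta(A,B)\le2q$.

*Case 2: $\|(z-A)^{-1}\|\le\epsilon^{-1/4}$ on $\Gamma$.* Then $\|[(z-A)^{-1},B]\|\le\epsilon^{1/2}$ on $\Gamma$. Let $Bv=\mu v$ with $\|v\|=1$. The spectral projections of $A$ for the discs sum to the identity, and the radii sum to less than one. So some disc, with center $a$, radius $\rho$ and projection $\Pi$, has $\|\Pi v\|\ge\rho$. For $k\ge0$ define

$$v_k=\rho^{-k-1}(A-a)^k\Pi v=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i(k+1)\varphi}(a+\rho e^{\mathrm i\varphi}-A)^{-1}v\,d\varphi .$$

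These vectors satisfy

$$\|v_0\|\ge1,\qquad \|v_k\|\le\epsilon^{-1/4},\qquad \|(B-\mu)v_k\|\le\epsilon^{1/2},\qquad (A-a)v_k=\rho v_{k+1}.$$

Choose $k$ with $\|v_k\|\ge\frac12\sup_j\|v_j\|$. Normalizing $v_k$ gives $\beta(A,B)\le\max\{12\delta,2\epsilon^{1/2}\}$.

In both cases $\beta(A,B)\le12\,\epsilon^{1/(136\sqrt d)}$.

**The lower bound.** Let $d_0=4N_0^2$, and apply Proposition 1 with

$$N=\max\big\{N_0,\min\{\lfloor\sqrt d/2\rfloor,\lceil L\rceil\}\big\},\qquad \kappa=\max\{1,L/N\}.$$

Then $4N^2\le d$, $\kappa N\ge L$, $N\le2N_0L$ and $\kappa\le1+4L/\sqrt d$. So (3) implies the lower bound in (2). It remains to prove Proposition 1.

*Step 1: the potential.* Let $I=(1/4,1/2)$. Fix three smooth functions:

* $G:\mathbf R\to[0,1]$ has period 2, and $G''>0$ outside $I+2\mathbf Z$. To obtain it, choose such a second derivative with mean zero, integrate twice periodically, and rescale.
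* $\chi:[-1,1]\to[0,1]$ equals 0 for $|x|\le1/2$ and 1 for $|x|\ge3/4$.
* $\Theta:[0,1]\to[0,2]$ equals 0 on $[0,\frac18]$, 2 on $[\frac38,\frac58]$ and 1 on $[\frac78,1]$. It is at least 1 on $[\frac12,1]$.

With $S=6\max|\Theta''|$, define on $[-1,1]\times[0,1]$

$$h(x,t)=(1-t)G(x)+tG(-x)+t^2+12(1-\chi(x))\,xt+\chi(x)\big(12x\,\Theta(t)-S\,t(1-t)\big). \tag{10}$$

Let $\ell$ bound $|h_x|$ and $|h_t|$. The following properties are read off from (10).

(i) $h_{tt}=2+\chi(x)(12x\Theta''(t)+2S)\ge2$.

(ii) For $x\in I$, $h_t(x,0)=G(-x)-G(x)+12x\ge0$. For $x\in-I$, $h_t(x,1)=G(-x)-G(x)+2+12x\le0$.

(iii) $h_{xx}(x,0)=G''(x)$ and $h_{xx}(x,1)=G''(-x)$.

(iv) $h(1,t)-h(-1,t)=24\,\Theta(t)$.

(v) For $|x|\ge3/4$, $h_x=(1-t)G'(x)-tG'(-x)+12\Theta(t)$. So $h_x$ extends to a smooth function of period 2 in $x$.

*Step 2: the matrices.* Let $N\ge8$. Put $t(y)=\mathrm{dist}(y,2\mathbf Z)$, $t_j=t(j/N)$, and $h_{ij}=h(i/N,t_j)$ for $-N\le i\le N$. Take an orthonormal basis $e_{ij}$ with both indices modulo $2N$. For $-N\le i<N$ define

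$$Ae_{ij}=a_{ij}e_{i+1,j},\qquad a_{ij}=\omega_{ij}\exp\big(\kappa N(h_{i+1,j}-h_{ij})-\kappa\ell\big),$$

$$Be_{ij}=b_{ij}e_{i,j+1},\qquad b_{ij}=\exp\big(\kappa N(h_{i,j+1}-h_{ij})-\kappa\ell\big).$$

Here $\omega_{ij}=1$ for $i<N-1$, and

$$\omega_{N-1,j}=\exp\big(-24\kappa N(\Theta(t_j)-\iota_j)\big),\qquad \iota_j=\mathbf 1[t_j>1/2].$$

All weights lie in $(0,1]$, so $A$ and $B$ are contractions. Also $b_{ij}\ge e^{-2\ell\kappa}$ always. If $t_j\notin(\frac18,\frac78)$, then $\omega_{N-1,j}=1$ and $a_{ij}\ge e^{-2\ell\kappa}$ for all $i$.

The commutator is

$$[A,B]e_{ij}=(b_{ij}a_{i,j+1}-a_{ij}b_{i+1,j})\,e_{i+1,j+1}.$$

For $i<N-1$ the coefficient vanishes by telescoping. For $i=N-1$, property (iv) gives

$$a_{N-1,j}=\exp\big(\kappa N(h_{-N,j}-h_{N-1,j})-\kappa\ell+24\kappa N\iota_j\big),$$

so the coefficient vanishes unless $\iota_j\ne\iota_{j+1}$. This happens for two values of $j$. For both, $\Theta(t_j)=\Theta(t_{j+1})=2$, so both products in the coefficient lie in $[0,e^{-24\kappa N}]$. This proves the first two claims of (3).

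*Step 3: through every site, one sequence of weights increases.* By (iii), (v) and compactness, there are $\rho\in(0,\frac18]$ and $\gamma\in(0,2]$ with the following property. Suppose $x\in[-1,1]$ and

$$(t\le\rho\ \text{ and }\ x\notin I)\qquad\text{or}\qquad(t\ge1-\rho\ \text{ and }\ x\notin-I). \tag{11}$$

Then $h_{xx}(x',t)\ge\gamma$ whenever $|x'-x|\le\rho$.

Put $T=\lceil\sqrt{5N/\gamma}\rceil+1$. Choose $N_0\ge8$ so that $(T+1)/N\le\rho$ for all $N\ge N_0$. Fix a site $(i,j)$ and let $(x,t)=(i/N,t_j)$.

If (11) holds, put $w_s=a_{i+s,j}$. All factors $\omega$ in row $j$ equal one, so

$$\log w_s=\kappa N\int_{x+s/N}^{x+(s+1)/N}h_x(x',t)\,dx'-\kappa\ell .$$

If (11) fails, put $w_s=b_{i,j+s}$. In this case $y\mapsto h(x,t(y))-y^2$ is convex on $[j/N-\rho,\,j/N+\rho]$. Between integers this follows from (i). If the interval contains an even integer, then $t\le\rho$ and hence $x\in I$. By (ii) the slope jumps there by $2h_t(x,0)\ge0$. If it contains an odd integer, then $x\in-I$, and the slope jumps by $-2h_t(x,1)\ge0$.

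Taking second differences gives, in both cases,

$$w_s\ge e^{-2\ell\kappa},\qquad w_{s+1}\ge e^{\gamma/N}w_s\qquad(-T\le s<T). \tag{12}$$

*Step 4: the residual.* Fix $u,\lambda,\mu$, and set $r^A=(A-\lambda)u$ and $r^B=(B-\mu)u$. Consider a site where (11) holds. Write $u_s=u_{i+s,j}$ and $r_s=r^A_{i+s,j}$, so that

$$r_{s+1}=w_su_s-\lambda u_{s+1}.$$

For $0\le s<T$, (12) gives

$$|u_s|\le e^{-\gamma s/N}|u_{s+1}|+e^{2\ell\kappa}|r_{s+1}|\qquad\text{if }|\lambda|\le w_0,$$

$$|u_{-s}|\le e^{-\gamma s/N}|u_{-s-1}|+e^{2\ell\kappa}|r_{-s}|\qquad\text{if }|\lambda|>w_0 .$$

Iterate whichever inequality applies, and use $e^{-\gamma T(T-1)/(2N)}\le e^{-5/2}<1/8$. At the remaining sites argue in the same way with $B$ and $\mu$. Every site then satisfies

$$|u_{ij}|\le\frac18\sum_\pm\big(|u_{i\pm T,j}|+|u_{i,j\pm T}|\big)+e^{2\ell\kappa}\sum_{|s|\le T}\big(|r^A_{i+s,j}|+|r^B_{i,j+s}|\big).$$

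Taking Euclidean norms over all sites yields

$$\|u\|\le\tfrac12\|u\|+(2T+1)\,e^{2\ell\kappa}\,(\|r^A\|+\|r^B\|).$$

Hence $\beta(A,B)\ge e^{-2\ell\kappa}/(4(2T+1))$. Since $T\le C\sqrt N$, this proves Proposition 1 and Theorem 1. □

## Appendix B - Proof of Theorem 2

We use three standard facts about Hermitian matrices (Bhatia, 1997).

* The square root and the logarithm are operator monotone.
* If $\phi$ is 1-Lipschitz, then $\|\phi(H)-\phi(K)\|_{hs}\le\|H-K\|_{hs}$.
* In an eigenbasis of a positive definite $X(t)$, with eigenvalues $x_a$, the derivative of $\log X(t)$ has entries $\dot X_{ab}(\log x_a-\log x_b)/(x_a-x_b)$. The quotient is read as $1/x_a$ when $x_a=x_b$.

Constants in $O(\cdot)$ are universal. In particular they do not depend on $m$. A *pass* is a run from step 2 until a restart or the output.

**Step 1: sizes.** Each restart lowers $F(0)$ by more than $\eta/2$, and initially $F(0)\le m$. So there are at most $2m/\eta$ restarts, and $F(0)\le m$ throughout.

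We claim that $\|g^{\pm1}\|\le e^R$ in every pass. Assume this for the current pass. Then $\|e^{\pm tZ_k}\|\le e^{t+2R}$. Since $R\le T_k/8$,

$$\|\Phi_k(H,t)\|\le\|H\|+\tfrac54T_k\qquad(0\le t\le T_k). \tag{13}$$

Rounding does not increase the spectral norm, and $T_{k+1}=\theta^2T_k$. Hence each of $H_k$, $\Phi_k(0,t)$ and $\Phi_k(H_{k-1},t)$ has norm at most $2T_1-R$. As $2T_1\le R\theta^{-4m}$, the claim survives a restart.

It follows that in all passes

$$2T_1\le\Lambda:=\theta^{-12m^2/\eta}.$$

If the constant in (4) is large enough, then $\log(1/\epsilon)\ge10\Lambda$.

**Step 2: the flows almost preserve $F$.** Let $H\in\{0,H_{k-1}\}$. By the rounding rule, $F(H)\le F(0)+\eta/2\le2m$. The matrix $e^He^{tZ_k}$ is a unitary matrix times $e^{\Phi_k(H,t)}$. Therefore

$$F(\Phi_k(H,t))=\sum_i\big\|e^Hg\,(e^{zA_l}A_ie^{-zA_l})\,g^{-1}e^{-H}\big\|_{hs}^2,$$

where $l=\lceil k/2\rceil$ and $|z|=t$. By (9), each norm on the right differs from its value at $z=0$ by at most $\epsilon e^{6T_1}\le e^{-7\Lambda}$. So the sum increases by at most $4me^{-7\Lambda}\le\eta/2$, and

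$$F(\Phi_k(H,t))\le F(0)+\eta\qquad(0\le t\le T_k). \tag{14}$$

**Step 3: rounding terminates.** The function $f$ in (7) is nondecreasing and 1-Lipschitz. It satisfies $\mathbf Ef(x)=\theta x$ and $|f(x)-\theta x|\le Q$. Its values on the flat steps lie in one coset of $Q\mathbf Z$, and $\mathbf E\nu=\theta$.

For $x\ne y$ we have $f(x)-f(y)=\tau(x-y)$, where $\tau\in[0,1]$ has mean $\theta$. By convexity,

$$\mathbf E\,e^{2(f(x)-f(y))}\le1-\theta+\theta e^{2(x-y)}.$$

Expanding $F$ in an eigenbasis of $K_k$ and using (14), we obtain

$$\mathbf E\,[F(f(K_k))+\nu]\le(1-\theta)F(0)+\theta F(K_k)+\theta\le F(0)+\eta/4 .$$

By Markov's inequality, each draw is accepted with probability at least $\eta/(8m)$. Since $m$, $1/\eta$ and $T_1$ are at most $\log(1/\epsilon)$, the operation count follows.

From now on we consider the final pass, in which no test causes a restart. There $F(H_k)\ge F(0)-\eta/2$, so the accepted draw has $\nu\le\eta$. Thus, for each $k$, all but a fraction $\eta$ of the eigenvalues of $H_{k-1}$ lie in a coset $c_k+8T_k\mathbf Z$. For $k=1$ this holds with $c_1=0$.

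**Step 4: the flows are almost linear.** Let $H\in\{0,H_{k-1}\}$, and put $H(t)=\Phi_k(H,t)$ and $X(t)=e^{2H(t)}$.

We first extend the tests from the grid to all $t$. The matrix $\tilde Z=e^HZ_ke^{-H}$ satisfies $\|\tilde Z\|\le\sqrt{dF(H)}\le\sqrt{2md}$, and $e^He^{(t+\tau)Z_k}=e^{\tau\tilde Z}e^He^{tZ_k}$. With $\alpha=|\tau|\sqrt{2md}$, this gives

$$e^{-2\alpha}X(t)\preceq X(t+\tau)\preceq e^{2\alpha}X(t).$$

Now $F(H(t)/2)=d^{-1}\sum_i\mathrm{tr}(X^{-1/2}B_i^*X^{1/2}B_i)$. By operator monotonicity, it changes by a factor of at most $e^{2\alpha}$ between $t$ and $t+\tau$. Within one mesh width, $2\alpha\le\eta/(2m)$. The tests therefore imply

$$F(H(t)/2)\ge F(0)-\eta\qquad(0\le t\le T_k). \tag{15}$$

For any Hermitian $K$, expansion in an eigenbasis gives the identity

$$D(K):=\sum_i\|e^KB_ie^{-K}-B_i\|_{hs}^2=F(K)+F(0)-2F(K/2).$$

By (14) and (15),

$$D(H(t))\le3\eta\qquad(0\le t\le T_k). \tag{16}$$

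Put $Y_k=(Z_k+Z_k^*)/2$. We have $\dot X=Z_k^*X+XZ_k$. In an eigenbasis of $H(t)$, with eigenvalues $h_a$, the formula for the derivative of the logarithm gives $\dot H-Y_k=E+E^*$, where

$$E_{ab}=\big(\psi(h_a-h_b)-\tfrac12\big)[Z_k]_{ab},\qquad \psi(s)=\frac{s}{1-e^{-2s}}=\frac1{2\int_0^1e^{-2sy}dy}.$$

For $s\ge0$, Jensen's inequality gives $\frac12\le\psi(s)\le\frac12e^s$. For $s\le0$ we have $\frac12e^{2s}\le\psi(s)\le\frac12$. In both cases $|\psi(s)-\frac12|\le|e^s-1|$, so $\|E\|_{hs}^2\le D(H(t))$. Integrating over $t$,

$$\|\Phi_k(H,T_k)-H-T_kY_k\|_{hs}\le4\sqrt\eta\,T_k . \tag{17}$$

**Step 5: $Y_k$ is almost a function of $K_k$.** Put $\tilde Y=\Phi_k(0,T_k)/T_k$. By (13) and (17),

$$\|\tilde Y\|\le2,\qquad \|\tilde Y-Y_k\|_{hs}\le4\sqrt\eta. \tag{18}$$

Let $P_l$ be the eigenprojections of $H_{k-1}$ for its eigenvalues in $c_k+8T_k\mathbf Z$. Set $P=\sum_lP_l$ and $W=\sum_lP_l\tilde YP_l$. By Step 3, $\|1-P\|_{hs}\le\sqrt\eta$, and hence $\|\tilde Y-P\tilde YP\|_{hs}\le4\sqrt\eta$.

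Distinct eigenvalues in the coset differ by more than one, and $|e^s-1|\ge\frac12$ for $|s|\ge1$. So (16) at $t=0$ gives

$$\sum_{l\ne l'}\|P_lZ_kP_{l'}\|_{hs}^2\le4D(H_{k-1})\le12\eta .$$

Combining these estimates with (17) and (18),

$$\|Y_k-W\|_{hs}=O(\sqrt\eta),\qquad \|K_k-H_{k-1}-T_kW\|_{hs}=O(\sqrt\eta\,T_k).$$

Let $\phi_k$ be the 1-Lipschitz triangular wave of period $8T_k$ with $\phi_k(c_k+x)=x$ for $|x|\le2T_k$. The matrix $W$ commutes with $H_{k-1}$, vanishes on the range of $1-P$, and has norm at most 2. Therefore

$$\phi_k(H_{k-1}+T_kW)=T_kW+\phi_k(H_{k-1})(1-P).$$

The last term has $\|\cdot\|_{hs}$ norm at most $2\sqrt\eta\,T_k$. By the Lipschitz estimate,

$$\|Y_k-\phi_k(K_k)/T_k\|_{hs}=O(\sqrt\eta). \tag{19}$$

**Step 6: one basis serves all $k$.** By (17), (18) and the bound $|f(x)-\theta x|\le Q$,

$$\|K_{k+1}-\theta K_k\|_{hs}\le\|K_{k+1}-H_k\|_{hs}+\|H_k-\theta K_k\|\le18\,T_{k+1}.$$

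Put $\hat K=V(\log\Sigma)V^*=\frac12\log(e^{K_n}gg^*e^{K_n})$. Since $e^{-2R}\preceq gg^*\preceq e^{2R}$, operator monotonicity gives $\|\hat K-K_n\|\le R$. Telescoping, and using $T_l=\theta^{2(l-k)}T_k$ and $R=\theta T_n$, we find

$$\|\theta^{k-n}\hat K-K_k\|_{hs}\le\theta^{k-n}R+18\sum_{l=k+1}^n\theta^{k-l}T_l\le22\,\theta\,T_k .$$

With (19), this shows that each $Y_k$ is within $O(\sqrt\eta)$ of a function of $\hat K$. The same holds for $B_i=Y_{2i-1}+\mathrm iY_{2i}$. Since $D(K_n)\le3\eta$, it also holds for

$$e^{K_n}B_ie^{-K_n}=V\,\Sigma\,(U^*A_iU)\,\Sigma^{-1}V^* .$$

Functions of $\hat K$ are diagonal in the basis $V$. So the off-diagonal part of $\Sigma(U^*A_iU)\Sigma^{-1}$ has $\|\cdot\|_{hs}$ norm $O(\sqrt\eta)$. The $(a,b)$ entry of this matrix is $(\sigma_a/\sigma_b)[U^*A_iU]_{ab}$, and $\sigma_a/\sigma_b\ge1$ for $a>b$. Hence

$$\|\mathrm{low}(U^*A_iU)\|_{hs}=O(\sqrt\eta).$$

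This is at most $\delta$ when the constant in $\eta=c\delta^2$ is small enough. □
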